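# Convergence Rates for Cocoercive $k$-Cyclically Monotone Operators in Banach Spaces, with Optimal Exponents in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations and variational inequalities governed by a cocoercive, $k$-cyclically monotone operator from a Banach space into its dual. The case $k=2$ is monotonicity and $k=\infty$ is convex minimization. For $k\ge3$, cocoercivity is equivalent to Lipschitz continuity. We construct a method whose gap on a bounded closed convex set, after $n$ evaluations, is $O(n^{-(1-2/k)})$ in every Banach space and $O(n^{-(1-2/k+2/q)})$ in a $q$-uniformly convex space. We then prove that no deterministic method has a better worst-case exponent in an infinite-dimensional $L_p$ space, where $1<p\le\infty$ and $q=\max\{p,2\}$. The bounds agree up to constants for $p\le2$, and up to a factor $\log^2n$ otherwise. Finally, in $2$-uniformly smooth, $q$-uniformly convex spaces with $q<\infty$, we obtain strong convergence with a residual rate for consistent systems of $k$-cyclically monotone zero-finding, equilibrium and convex minimization problems on a bounded set.

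## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $\langle x^*,x\rangle$ is the duality pairing. For an integer $k\ge2$, an operator $A:E\to2^{E^*}$ is *$k$-cyclically monotone* if

$$\sum_{j=1}^k\langle x_j^*,x_j-x_{j+1}\rangle\ge0\quad\text{whenever }x_j^*\in Ax_j,\ x_{k+1}=x_1.\tag{1.1}$$

It is *$\infty$-cyclically monotone* if this holds for all $k$. The condition becomes stronger as $k$ grows. For $k=2$ it is monotonicity. Among maximal monotone operators, $k=\infty$ singles out the subdifferentials of proper lower semicontinuous convex functions [1].

The classical way to find a zero of $A$ is the proximal point algorithm [2], which Kamimura et al. [3] studied in Banach spaces. In 2012, Nammanee et al. [4] combined it with the shrinking projections of [5] to treat several operators at once. Without its error terms and its equilibrium and fixed point constraints, their scheme reads

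$$\begin{gathered}y_n=J_{\lambda_n^NA_N}\cdots J_{\lambda_n^1A_1}x_n,\\ C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}(x_1),\end{gathered}\tag{1.2}$$

where $J_{\lambda A}=(J+\lambda A)^{-1}J$, and $J,\phi,\Pi$ are recalled in Section 2. They proved strong convergence in uniformly smooth and uniformly convex spaces, and deduced the same conclusion for convex minimization. Such theorems give no rate. They leave open how much harder monotone problems are than convex ones, and how much uniform convexity helps.

To make these questions precise, let $\mathcal M_k(L)$ be the class of $k$-cyclically monotone mappings $B:E\to E^*$ that are *cocoercive* (inverse strongly monotone):

$$\|Bx-By\|^2\le L\langle Bx-By,x-y\rangle,\quad\forall x,y\in E.\tag{1.3}$$

For $k\ge3$, this is Lipschitz continuity up to a factor $4$ in the constant (Lemma 2.4). We measure accuracy by $\|Bx\|$ or, on a bounded closed convex set $C$, by

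$$\operatorname{gap}_B(x)=\sup_{u\in C}\langle Bx,x-u\rangle,\qquad \operatorname{gap}^*_B(x)=\sup_{u\in C}\langle Bu,x-u\rangle.\tag{1.4}$$

For $x\in C$ we have $0\le\operatorname{gap}_B^*(x)\le\operatorname{gap}_B(x)$.

For $k=\infty$ the rates in function value are classical. They are $n^{-1}$ in any norm by the Frank–Wolfe method [6], $n^{-2}$ in Hilbert space [7], and $n^{-(1+2/q)}$ in $L_q$ for $q\ge2$ [8]. Guzmán and Nemirovski [9] proved lower bounds with these exponents, and gradient norms are treated in [10]. For $k=2$, Nemirovski [11] obtained $\operatorname{gap}^*=O(n^{-1})$ when a strongly convex prox-function is available. In Hilbert space, Halpern's iteration gives $\|Bx_n\|=O(n^{-1})$, which is optimal [12, 13]. Between these two cases, Azizian et al. [14] obtained local Euclidean rates from the spectrum of the Jacobian, and Lee et al. [15] obtained Euclidean acceleration from a given decomposition of the operator.

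In this paper we show that the order $k$ and the geometry of the space contribute additively. In a $q$-uniformly convex space we attain $\operatorname{gap}_B=O(n^{-\sigma})$ on $\mathcal M_k(L)$, where

$$\sigma=1-\frac2k+\frac2q\tag{1.5}$$

(Theorem 3.1). The value $q=\infty$ stands for an arbitrary Banach space, and the method then needs only linear minimization over $C$. If $E$ contains uniformly complemented copies of the spaces $\ell_q^M$, no deterministic method has a larger exponent (Theorem 3.2). In infinite dimensions the optimal exponents are therefore as follows.

| | $L_p$, $1<p\le2$ | $L_p$, $2<p<\infty$ | $c_0$, $C[0,1]$, $L_\infty$ |
|---|---|---|---|
| $k=2$ | $1$ | $2/p$ | $0$ |
| $k=3$ | $4/3$ | $1/3+2/p$ | $1/3$ |
| any $k$ | $2-2/k$ | $1-2/k+2/p$ | $1-2/k$ |

Thus, without uniform convexity, cocoercive monotone equations may admit no polynomial rate, whereas $3$-cyclically monotone ones always do. We are not aware of earlier results of this kind for $2<k<\infty$ outside Hilbert space, or of the lower bound for $k=2$ and $q>2$. Theorem 3.3 applies the method to systems like those in [4].

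The upper bound uses Asplund's sector condition [16] and the idea of factoring a noncausal multiplier, due to Zames and Falb [17]; see [18] for multipliers in optimization. We apply one factor in $E$ and the other in $E^*$, which removes the need for an inner product. The prediction step comes from online learning [19, 20], and the final recursion is related to [21, 22]. The lower bound uses the resisting oracle of [23]. Its hard operator is a randomly rescaled obstacle problem, and we control its constant $L$ by counting left-to-right maxima under noise, in the spirit of [24].

## 2. Preliminaries and Lemmas

We first fix notation and recall some known facts. We then prove the two inequalities on which the method rests.

For $2\le q<\infty$, the space $E$ is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. For $1<p<\infty$, $L_p$ is $\max\{p,2\}$-uniformly convex. We call every Banach space $\infty$-uniformly convex.

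If $E$ is smooth, its duality mapping $J$ is the gradient of $\frac12\|\cdot\|^2$, and $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$. The space is *$2$-uniformly smooth* if $J$ is Lipschitz continuous, as it is in $L_p$ for $2\le p<\infty$.

Suppose that $E$ is smooth and uniformly convex. For a nonempty closed convex set $\mathcal F$, the point $\Pi_{\mathcal F}(x)$ is the minimizer of $\phi(\cdot,x)$ on $\mathcal F$. For a maximal monotone $A$, the *metric resolvent* $Q_Ax$ is the unique $y$ with $J(x-y)\in Ay$; see [25].

**Lemma 2.1** (see [26]). *If $E$ is $q$-uniformly convex with $q<\infty$, there is $K>0$ such that*

$$\Big\|\frac{x+y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2-\frac{\|x-y\|^q}{2K},\quad\forall x,y\in E.\tag{2.1}$$

For $q=\infty$ we put $K=0$.

**Lemma 2.2** (see [27]). *In a smooth and uniformly convex space, $\phi(p,x_n)\to0$ implies $x_n\to p$.*

**Lemma 2.3** (see [28]). *Let $C$ be a nonempty closed convex subset of a smooth, strictly convex, reflexive space. Let $F:C\times C\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Suppose that $F$ is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. Put*

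$$A_Fx=\{x^*:F(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in C\}$$

*for $x\in C$, and $A_Fx=\emptyset$ otherwise. Then $A_F$ is maximal monotone, and its zero set is $\mathrm{EP}(F)=\{x\in C:F(x,\cdot)\ge0\}$.*

**Lemma 2.4** (cf. [29]). *If $B:E\to E^*$ is $L$-Lipschitz and $k$-cyclically monotone with $k\ge3$, then $B\in\mathcal M_k(4L)$. Every member of $\mathcal M_k(L)$ is $L$-Lipschitz.*

*Proof.* The cycle $x,y,x-w$ gives

$$\langle Bx-By,x-y\rangle\ge\langle B(x-w)-By,w\rangle\ge\langle Bx-By,w\rangle-L\|w\|^2.$$

Take the supremum over $w$. The second assertion is immediate from (1.3). □

In the rest of this section, $\theta=\pi/k$.

**Lemma 2.5** (see [16]). *If $k<\infty$ and $T$ is a $k$-cyclically monotone linear map on $\mathbb R^d$, then*

$$\langle Ta,a\sin\theta+b\cos\theta\rangle+\langle Tb,b\sin\theta-a\cos\theta\rangle\ge0,\quad\forall a,b\in\mathbb R^d.\tag{2.2}$$

*Proof.* For $k=2$ this is monotonicity. For $k\ge3$, the sum in (1.1) at the points $x_j=a\cos2j\theta-b\sin2j\theta$ equals $k\sin\theta$ times the left side of (2.2). □

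We use the transforms $\widehat Y(\omega)=\int Y(t)e^{-i\omega t}dt$ and $\widehat U(\omega)=\sum_jU_je^{-ij\omega}$. For $0<\gamma\le1$, put

$$M(\omega)=\sqrt{\gamma^2+\omega^2\sin^2\theta}+i\omega\cos\theta,\qquad\text{so that }|M(\omega)|^2=\gamma^2+\omega^2.\tag{2.3}$$

We also write $M$ for the Fourier multiplier with this symbol. It preserves real-valued functions.

**Lemma 2.6.** *Let $G:\mathbb R^d\to\mathbb R^d$ be Lipschitz and $k$-cyclically monotone, with $G(0)=0$. Put $(\mathcal GY)(t)=e^{\gamma t}G(e^{-\gamma t}Y(t))$. Then*

$$\int_{\mathbb R}\langle\mathcal GY,MY\rangle\,dt\ge0,\quad\forall Y\in H^1(\mathbb R;\mathbb R^d).\tag{2.4}$$

*Proof.* The case $k=\infty$ follows by letting $k\to\infty$, so let $k<\infty$. Mollifying $G$ and subtracting the value at $0$ preserves the hypotheses and the Lipschitz bound. By dominated convergence we may therefore assume that $G$ is smooth. Every Jacobian $G'(x)$ is then $k$-cyclically monotone, as we see by applying (1.1) to small cycles near $x$. The integral is continuous on $H^1$, so we may also assume that $\widehat Y\in C_c^\infty$.

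Extend $Y$ to the half-plane $s\ge0$ by

$$\widehat Y(\omega,s)=e^{-s\lambda(\omega)}\widehat Y(\omega),\qquad\lambda(\omega)=\frac{\gamma\cos\theta+\sqrt{\gamma^2+\omega^2\sin^2\theta}}{\sin\theta}\ge\gamma.$$

The extension and its derivatives decay rapidly in $(t,s)$, and

$$(Y_{tt}+Y_{ss}-\gamma^2Y)\sin\theta+2\gamma Y_s\cos\theta=0.\tag{2.5}$$

Put $X=e^{-\gamma t}Y$ and

$$P=e^{2\gamma t}(X_t\sin\theta+X_s\cos\theta),\qquad Q=e^{2\gamma t}(X_s\sin\theta-X_t\cos\theta).$$

Equation (2.5) says that $P_t+Q_s=0$. Hence Lemma 2.5 gives

$$\partial_t\langle G(X),P\rangle+\partial_s\langle G(X),Q\rangle=\langle G'(X)X_t,P\rangle+\langle G'(X)X_s,Q\rangle\ge0.$$

Both pairings on the left are $O(|Y|(|Y|+|\nabla Y|))$. Integration over the half-plane therefore yields $-\int\langle G(X),Q\rangle|_{s=0}\,dt\ge0$. Since $-Q(t,0)=e^{\gamma t}(MY)(t)$, this is (2.4). □

The next lemma is the key to the upper bound. Averaging both the arguments and the values of $B$ replaces $L$, in a summed sense, by a multiple of $L\gamma^{1-2/k}$.

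**Lemma 2.7.** *There is an absolute constant $c_1\ge1$ with the following property. For $2\le k\le\infty$ and $0<\gamma\le1$, there are absolutely summable real sequences $(\alpha_i)_{i\ge0}$ and $(\beta_i)_{i\ge0}$, each with sum $1$, for which the following holds in every Banach space $E$. Let $B\in\mathcal M_k(L)$ and $z_0,\dots,z_n\in E$. Put $z_j=z_0$ for $j<0$, and*

$$v_j=\sum_{i\ge0}\alpha_iz_{j-i},\qquad g_j=\sum_{i\ge0}\beta_iBv_{j-i}.\tag{2.6}$$

*Then, for every $u\in E$,*

$$\sum_{j\le n}e^{2\gamma j}\|\beta_0(Bv_j-Bv_{j-1})\|^2\le c_1L\gamma^{1-2/k}\sum_{j\le n}e^{2\gamma j}\langle g_j-Bu,z_j-u\rangle.\tag{2.7}$$

*Proof.* *Step 1. Definition of the weights.*

Put $r=e^{-\gamma}$ and

$$\Delta(\omega)=2\cosh\gamma-2\cos\omega,\qquad\nu(\omega)=3+\sum_{l\in\mathbb Z}\frac1{\overline M(1+M)}(\omega+2\pi l).\tag{2.8}$$

Let $|\omega|\le\pi$. The term $l=0$ differs from $1/\overline M$ by $1/|1+M|\le1$. The other terms have total modulus at most $\sum_{l\ne0}(\omega+2\pi l)^{-2}\le1/4$. Thus

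$$|\nu-1/\overline M-3|\le2,\qquad\operatorname{Re}\nu\ge1.\tag{2.9}$$

Since $M'$ is bounded, $\nu$ is a periodic $C^1$ function, and $\nu(-\omega)=\overline{\nu(\omega)}$. The principal logarithm therefore has an expansion

$$\log(\Delta\nu)=\sum_{j\in\mathbb Z}m_je^{-ij\omega}$$

with real, absolutely summable coefficients. Define

$$a(\zeta)=\sum_{j\ge0}a_j\zeta^j=\exp\Big(-\sum_{j\ge1}m_j\zeta^j\Big),\qquad b(\zeta)=\sum_{j\ge0}b_j\zeta^j=\exp\Big(\sum_{j\ge1}m_{-j}\zeta^j\Big).$$

Their coefficients are absolutely summable, and

$$\Delta(\omega)\nu(\omega)\,a(e^{-i\omega})=e^{m_0}\,\overline{b(e^{-i\omega})}.\tag{2.10}$$

We take $\alpha_j=a_jr^j/a(r)$ and $\beta_j=b_jr^j/b(r)$. In particular, $\beta_0=1/b(r)$.

*Step 2. Inequality (2.7) holds with $\varkappa=e^{m_0}/(a(r)b(r))$ in place of $c_1\gamma^{1-2/k}$.*

Put $z_j=u$ for $j>n$, and extend (2.6) to all $j\in\mathbb Z$. This does not change $v_j$ or $g_j$ for $j\le n$. All $v_j$ lie in $E_0=\operatorname{span}\{u,z_0,\dots,z_n\}$. Using dual bases, identify $E_0$ and $E_0^*$ with $\mathbb R^d$. The map $G(x)=(B(u+x)-Bu)|_{E_0}$ satisfies the hypotheses of Lemma 2.6. The sequences

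$$W_j=e^{\gamma j}(z_j-u),\qquad U_j=e^{\gamma j}(v_j-u),\qquad\Gamma_j=e^{\gamma j}G(v_j-u)$$

belong to $\ell_2(\mathbb Z;\mathbb R^d)$, and

$$U=\frac{a*W}{a(r)},\qquad e^{\gamma j}(g_j-Bu)|_{E_0}=\frac{(b*\Gamma)_j}{b(r)}.\tag{2.11}$$

Let $\chi(t)=e^{\gamma t}1_{[-1/2,1/2)}(t)$ and $Z(t)=\sum_jU_j\chi(t-j)$. Then

$$\mathcal GZ=\sum_j\Gamma_j\chi(\cdot-j),\qquad|\widehat\chi|^2=\Delta/|M|^2.$$

The function $Y=(1+M)^{-1}Z$ lies in $H^1$, and $Z-Y=MY$. Monotonicity and Lemma 2.6 give

$$\int\langle\mathcal GZ,MY\rangle\,dt\ge\int\langle\mathcal GY,MY\rangle\,dt\ge0.$$

By Plancherel's theorem and periodization, this reads

$$\frac1{2\pi}\int_{-\pi}^\pi\Delta(\nu-3)\,\widehat U\cdot\overline{\widehat\Gamma}\,d\omega\ge0.\tag{2.12}$$

Next, $|1-e^{\gamma-i\omega}|^2=e^\gamma\Delta$ and $3e^{-\gamma}\ge1$. So (1.3) gives

$$\begin{aligned}\frac3{2\pi}\int_{-\pi}^\pi\Delta\,\widehat U\cdot\overline{\widehat\Gamma}\,d\omega&=3e^{-\gamma}\sum_{j\in\mathbb Z}e^{2\gamma j}\langle Bv_j-Bv_{j-1},v_j-v_{j-1}\rangle\\&\ge\frac1L\sum_{j\le n}e^{2\gamma j}\|Bv_j-Bv_{j-1}\|^2,\end{aligned}\tag{2.13}$$

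where the last norm is that of $E^*$. By (2.10) and (2.11), the left sides of (2.12) and (2.13) add up to

$$\frac{e^{m_0}}{a(r)}\sum_j\langle(b*\Gamma)_j,W_j\rangle=\frac{e^{m_0}b(r)}{a(r)}\sum_{j\le n}e^{2\gamma j}\langle g_j-Bu,z_j-u\rangle.$$

Multiplying the resulting inequality by $L\beta_0^2$ proves the claim.

*Step 3. $\varkappa\le c_1\gamma^{1-2/k}$.*

We have

$$\arg\nu=-\sum_{j\ge1}(m_j-m_{-j})\sin j\omega,\qquad\sum_{j\ge1}r^j\sin j\omega=\frac{\sin\omega}{\Delta}.$$

Hence

$$\log\varkappa=m_0+\sum_{j\ge1}(m_j-m_{-j})r^j=m_0-\frac2\pi\int_0^\pi\arg\nu\,\frac{\sin\omega}\Delta\,d\omega.\tag{2.14}$$

On $[0,\pi]$, the ratio $\Delta/|M|^2$ lies between two positive absolute constants. By (2.9), $|\Delta\nu|$ is bounded above by an absolute constant, and hence so is $m_0$.

We now use $|\arg(1+w)|\le\pi|w|$, together with (2.9) and $|M-\omega e^{i(\pi/2-\theta)}|\le\gamma$. For $0<\omega\le\pi$ these give

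$$\Big|\arg\nu-\Big(\frac\pi2-\theta\Big)\Big|\le5\pi|M|+\frac{\pi\gamma}{|M|}.$$

Since $\sin\omega/\Delta=O(1/|M|)$, replacing $\arg\nu$ by $\pi/2-\theta$ in (2.14) causes an error of order $\int_0^\pi(1+\gamma/|M|^2)\,d\omega\le3\pi/2$. Finally,

$$\int_0^\pi\frac{\sin\omega}\Delta\,d\omega=\log\coth\frac\gamma2\ge\log\frac1\gamma.$$

Therefore $\log\varkappa\le(1-2/k)\log\gamma+O(1)$, with an absolute constant. □

## 3. Convergence Rate Theorems

A *deterministic method with $n$ evaluations* chooses points $x_1,\dots,x_n\in E$ and an output $x_{n+1}$. Each point may be any function of the values of $B$ at the preceding points. In this section $2\le k,q\le\infty$, and $\sigma$ is given by (1.5).

**Theorem 3.1.** *Let $E$ be $q$-uniformly convex, and suppose that $\sigma>0$. Let $C\subset E$ be a nonempty closed convex set of diameter at most $D<\infty$, and let $L>0$. There is a deterministic method which, for every $B\in\mathcal M_k(L)$ and every $n\ge1$, finds within $n$ evaluations a point $x\in C$ with*

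$$\operatorname{gap}_B(x)\le c\,LD^2n^{-\sigma}.\tag{3.1}$$

*The constant $c$ depends only on $k$, $q$ and $K$. Besides linear combinations, the method uses at most one approximate minimization over $C$ per evaluation. The function minimized is linear if $q=\infty$, and is linear plus a multiple of $\|\cdot-z_0\|^q$, for some $z_0\in C$, otherwise.*

*Proof.* By scaling we may assume that $D=1$. The proof has four steps.

*Step 1. The basic scheme.*

Fix $z_0\in C$ and $0<\gamma\le1$, and take the weights of Lemma 2.7. Put

$$\tau=1-e^{-2\gamma},\qquad L'=c_1L\gamma^{1-2/k},\qquad\mu=L'\tau^{2/q}\le2c_1L\gamma^\sigma.$$

Let $\psi=K\|\cdot-z_0\|^q$ if $q<\infty$, and $\psi=0$ if $q=\infty$. Thus $0\le\psi\le K$ on $C$. Put $y_0=Bz_0$, and $v_j=z_j=z_0$ for $j\le0$. For $j\ge1$, define

$$\begin{gathered}\widetilde g_j=\beta_0Bv_{j-1}+\sum_{i\ge1}\beta_iBv_{j-i},\\ f_j(z)=\langle(1-\tau)y_{j-1}+\tau\widetilde g_j,z\rangle+\mu\psi(z),\\ z_j\in C\ \text{ such that }\ f_j(z_j)\le\inf_Cf_j+\mu\tau,\\ v_j=\sum_{i\ge0}\alpha_iz_{j-i},\qquad g_j=\sum_{i\ge0}\beta_iBv_{j-i},\qquad y_j=(1-\tau)y_{j-1}+\tau g_j.\end{gathered}\tag{3.2}$$

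Approximate minimizers are selected by any fixed rule. The sums are finite linear combinations, because the sequences are constant for $j\le0$. Each step evaluates $B$ once. After $n$ steps the output is

$$\bar z_n=\sum_{j\le n}w_jz_j\in C,\qquad w_j=\tau(1-\tau)^{n-j}.$$

*Step 2. With $c_2=2c_1(K+3)$,*

$$\operatorname{gap}^*_B(\bar z_n)\le e^{-2\gamma n}\operatorname{gap}_B(z_0)+c_2L\gamma^\sigma.\tag{3.3}$$

Put

$$d_j=g_j-\widetilde g_j=\beta_0(Bv_j-Bv_{j-1}),\qquad\Omega(y)=\inf_{z\in C}\{\langle y,z\rangle+\mu\psi(z)\}.$$

Let $j\ge1$, $z\in C$ and $t=\|z-z_j\|\le1$. If $q=\infty$, read $t^q$ as $0$. We have

$$f_j(z_j)-f_j(z)\le2\mu\tau-\mu t^q.$$

For $q<\infty$ this follows from (2.1) by comparing $z_j$ with $(z+z_j)/2$, and for $q=\infty$ it is immediate. Also $t^2\le\tau^{2/q}(1+t^q/\tau)$, so

$$\tau\langle d_j,z_j-z\rangle\le\frac{\tau\|d_j\|^2}{L'}+\tau L't^2\le\frac{\tau\|d_j\|^2}{L'}+\mu\tau+\mu t^q.$$

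Add these two inequalities and take the supremum over $z$. This gives

$$\langle y_j,z_j\rangle+\mu\psi(z_j)\le\Omega(y_j)+\tau\big(\|d_j\|^2/L'+3\mu\big).$$

The left side is at least $(1-\tau)\Omega(y_{j-1})+\tau\langle g_j,z_j\rangle$. Multiplying by $(1-\tau)^{n-j}$ and summing, we obtain

$$\sum_{j=1}^nw_j\Big(\langle g_j,z_j\rangle-\frac{\|d_j\|^2}{L'}\Big)\le\Omega(y_n)-e^{-2\gamma n}\Omega(y_0)+3\mu.$$

For $j\le0$ we have $g_j=Bz_0$ and $d_j=0$, and these indices have total weight $e^{-2\gamma n}$. Moreover, $y_n=\sum_{j\le n}w_jg_j$, and for $u\in C$,

$$\Omega(y_0)\ge\langle Bz_0,z_0\rangle-\operatorname{gap}_B(z_0),\qquad\Omega(y_n)\le\langle y_n,u\rangle+\mu K.$$

Consequently,

$$\sum_{j\le n}w_j\Big(\langle g_j,z_j-u\rangle-\frac{\|d_j\|^2}{L'}\Big)\le e^{-2\gamma n}\operatorname{gap}_B(z_0)+(K+3)\mu.$$

By Lemma 2.7, the left side is at least $\langle Bu,\bar z_n-u\rangle$. This proves (3.3).

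*Step 3. Passing from $\operatorname{gap}^*$ to $\operatorname{gap}$.*

Let $\eta=1/27$. For $a\in C$, put $B_az=B((1-\eta)a+\eta z)$. Then $B_a\in\mathcal M_k(\eta L)$. If $z\in C$ and $x=(1-\eta)a+\eta z$, then $a-z=(a-x)/\eta$ and $x-z=(1-\eta)(a-x)/\eta$. Therefore

$$\operatorname{gap}^*_{B_a}(a)\le\frac{\operatorname{gap}^*_B(a)}\eta,\qquad\operatorname{gap}_B(x)\le\operatorname{gap}_{B_a}(z)+\frac{\operatorname{gap}^*_B(a)}\eta.\tag{3.4}$$

We define a recursive procedure $S(B,L,\varepsilon,a)$. Given $a\in C$ with $\operatorname{gap}^*_B(a)\le2\varepsilon$, it returns $x\in C$ with $\operatorname{gap}_B(x)\le\varepsilon$.

If $\varepsilon\ge2L$, return a point $x$ that minimizes $\langle Ba,\cdot\rangle$ on $C$ to within $\varepsilon/2$. Then $\operatorname{gap}_B(x)\le\varepsilon/2+L\le\varepsilon$, whatever $a\in C$ is. If $\varepsilon<2L$, proceed as follows.

1. Put $z_0=(1-\eta)a+\eta S(B_a,\eta L,\varepsilon/\eta,a)$. By (3.4), the call is admissible and $\operatorname{gap}_B(z_0)\le3\varepsilon/\eta$.
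2. Run (3.2) from $z_0$ for $\lceil5/\gamma\rceil$ steps, with $\gamma=(\eta\varepsilon/(3c_2L))^{1/\sigma}<1$. Since $e^{-10}<\eta^2/9$, (3.3) shows that the output $b$ satisfies $\operatorname{gap}^*_B(b)\le2\eta\varepsilon/3$.
3. Return $x=(1-\eta)b+\eta S(B_b,\eta L,\varepsilon/3,b)$. By (3.4), the call is admissible and $\operatorname{gap}_B(x)\le\varepsilon$.

The two calls divide the ratio $L/\varepsilon$ by $729$ and by $9$, so the recursion terminates.

*Step 4. The number of evaluations.*

For $L/\varepsilon>1/2$, item 2 uses at most $c_3(L/\varepsilon)^{1/\sigma}-1$ evaluations, where $c_3$ depends only on $c_2$ and $\sigma$. Since $\sigma\le2$, we have $729^{-1/\sigma}+9^{-1/\sigma}<1/2$. By induction, $S$ uses at most $1+2c_3(L/\varepsilon)^{1/\sigma}$ evaluations.

Start from any point of $C$ and apply $S$ successively with $\varepsilon_i=2^{1-i}L$, $i=0,1,\dots$. Each output is an admissible input for the next stage. Stage $0$ takes one evaluation, and stages $0,\dots,i$ together take at most $c_42^{i/\sigma}$. If $i$ is the last stage completed within $n$ evaluations, then $n<c_42^{(i+1)/\sigma}$. Hence $\varepsilon_i\le4c_4^\sigma Ln^{-\sigma}$. □

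If $Bp=0$, $\|p\|\le1$, and $C$ is the ball of radius $2$ about $0$, then

$$\|Bx\|\le\|Bx\|+\langle Bx,x-p\rangle\le\operatorname{gap}_B(x).\tag{3.5}$$

So Theorem 3.1 also solves equations, and a lower bound for $\|Bx\|$ is a lower bound for the gap.

**Theorem 3.2.** *Suppose that there is $\Lambda\ge1$ such that, for every $M$, there are linear maps $U:\ell_q^M\to E$ and $V:E\to\ell_q^M$ with $VU=I$, $\|U\|\le\Lambda$ and $\|V\|\le1$. Then, for every deterministic method with $n\ge1$ evaluations, there is $B\in\mathcal M_k(1)$ with a zero in the closed unit ball for which the output $x$ satisfies*

$$\|Bx\|\ge\frac{c\,n^{-\sigma}}{\Lambda^2(\log(n+1))^{2-4/q}}.\tag{3.6}$$

*Here $c>0$ is an absolute constant.*

*Proof.* Put $m=n+1$ and $\rho=2/k\in[0,1]$. In Steps 1–4 we construct an operator on $\mathbb R^m$, and in Step 5 we transfer it to $E$.

*Step 1. A triangular $k$-cyclically monotone matrix.*

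Write $(1-\zeta)^{-\rho}=\sum_{l\ge0}\kappa_l\zeta^l$, so that $1=\kappa_0\ge\kappa_1\ge\dots\ge0$. Define $T$ on $\mathbb R^m$ by $(Td)_i=\sum_{j\ge i}\kappa_{j-i}d_j$. We claim that

$$T\text{ is }k\text{-cyclically monotone},\qquad\langle Td,d\rangle\ge\tfrac12\|d\|_2^2.\tag{3.7}$$

For $k=\infty$ we have $T=I$. For $k<\infty$, replace $\kappa_l$ by $r^l\kappa_l$ with $r<1$, and afterwards let $r\to1$. By Parseval's identity, it suffices to prove both properties for multiplication by $w=(1-re^{i\omega})^{-\rho}$ on $\mathbb C$.

We have $|\arg w|\le\pi/k$. Every nonzero number $1-e^{2\pi il/k}$ has argument at most $\pi/2-\pi/k$ in modulus. Thus $\operatorname{Re}[w(1-e^{2\pi il/k})]\ge0$ for all $l$, which gives (1.1) by the discrete Fourier transform on the cycle. Finally, $\cos\rho\varphi\ge(\cos\varphi)^\rho$ for $|\varphi|<\pi/2$, so

$$\operatorname{Re}w\ge\Big(\operatorname{Re}\frac1{1-re^{i\omega}}\Big)^\rho\ge\frac12.$$

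*Step 2. An obstacle problem.*

For $v=(v_0,\dots,v_m)$, put $d_i=v_i-v_{i-1}$ and $F_i=(Td)_i$ for $1\le i\le m$. Put also $F_0=1$ and $F_{m+1}=0$. Define $h_i(v)=F_i-F_{i+1}$ for $0\le i\le m$. Then $\sum_ih_i=1$, and

$$\langle h(v),v'\rangle=v_0'+\langle Td,d'\rangle,\qquad h_i=d_i-\sum_{j>i}(\kappa_{j-i-1}-\kappa_{j-i})d_j\quad(i\ge1),\tag{3.8}$$

where $d'$ is formed from $v'$. By (3.7), the map $v\mapsto h(v)$ is $k$-cyclically monotone. The coefficients $\kappa_{l-1}-\kappa_l$ are nonnegative and have sum at most $1$. With $h'=h(v')$, it follows that

$$\sum_{i\ge1}(h_i-h_i')^2\le4\|d-d'\|_2^2\le8\langle h-h',v-v'\rangle.$$

For every $y=(y_0,\dots,y_m)$ there is $v$ such that

$$v_i\ge y_i,\qquad h_i(v)\ge0,\qquad h_i(v)(v_i-y_i)=0\qquad(0\le i\le m).\tag{3.9}$$

Indeed, $T$ is invertible, so each $h$ in the probability simplex comes from a unique $v^0(h)$ with $v_0^0(h)=0$, and $v^0$ is affine. By the Hartman–Stampacchia theorem [30], some $h$ in the simplex satisfies $\langle v^0(h)-y,h'-h\rangle\ge0$ for all $h'$ in the simplex. This $h$ is supported where $v^0_i(h)-y_i$ is smallest. Adding a suitable constant to $v^0(h)$ gives (3.9).

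If $v,v'$ solve (3.9) for $y,y'$, then $\langle h,y-y'\rangle\ge\langle h,v-v'\rangle$. Hence $H(y):=h(v)$ is well defined and $k$-cyclically monotone, and

$$\sum_{i\ge1}(H_i(y)-H_i(y'))^2\le8\langle H(y)-H(y'),y-y'\rangle.\tag{3.10}$$

We need two more properties of $H$. Let $\kappa_l'\ge0$ be the coefficients of $(1-\zeta)^{\rho-1}$, and put

$$\Sigma=\sum_{l<m}\kappa_l'=\prod_{l=1}^{m-1}\Big(1+\frac{1-\rho}l\Big)\le\min\{m,\,em^{1-\rho}\}.$$

At a solution of (3.9), $1\ge F_1\ge\dots\ge F_m\ge0$. Inverting $T$ gives

$$v_m-v_0=\sum_{i=1}^m\kappa'_{i-1}F_i\le\Sigma F_1\le m.$$

If $F_1<1$, then $h_0>0$ and so $v_0=y_0$. Therefore

$$\sum_{i\ge1}H_i(y)=F_1\ge\min\{1,(y_m-y_0)/\Sigma\}.\tag{3.11}$$

Backward induction in (3.8) gives $d_i\ge h_i\ge0$ for $i\ge1$, so $v$ is nondecreasing. If $i\ge1$ and $H_i(y)>0$, then $y_i=v_i>v_{i-1}$. Consequently, in that case,

$$y_i>\max_{j<i}y_j\qquad\text{and}\qquad y_i\ge\max_jy_j-m.\tag{3.12}$$

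*Step 3. Random rescaling.*

Put $\varepsilon=1/(2m)$ and $\ell=\lceil\log_2m\rceil$. Let $N_i^+,N_i^-$ $(1\le i\le m)$ be independent random variables with values in $\{0,\dots,\ell\}$, such that $\mathbb P(N_i^\pm\ge l)=2^{-l}$ for $0\le l\le\ell$. For $t\in\mathbb R^m$, put

$$\xi_i=1+\frac{N_i^+-N_i^-}{2\ell}\in\Big[\frac12,\frac32\Big],\qquad s_i=\xi_it_i+\varepsilon\,\frac{N_i^++N_i^-}{2\ell},$$

and define

$$y_0=-1,\qquad y_i=s_i-\varepsilon i,\qquad G_i(t)=\mathbb E\,[\xi_iH_i(y)]\qquad(1\le i\le m).\tag{3.13}$$

The expectation is a finite sum, so $G$ is a deterministic map on $\mathbb R^m$. If $y'$ is formed from $t'$ with the same random variables, then

$$\langle G(t),t-t'\rangle=\mathbb E\langle H(y),y-y'\rangle.\tag{3.14}$$

Thus $G$ is $k$-cyclically monotone. It also has the following properties.

**(a)** If $t_i=0$ for all $i\ge j$, then $G_i(t)=0$ for all $i>j$. Indeed, for these $i$ we have $y_i\le-\varepsilon j\le y_j$, so (3.12) fails.

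**(b)** $G(-2,\dots,-2)=0$, because in this case $y_i\le y_0$ for all $i$.

**(c)** If $t_m=0$, then $\sum_iG_i(t)\ge m^{\rho-1}/(4e)$. This follows from (3.11), since $y_m-y_0\ge1/2$.

*Step 4. With $1/q+1/q'=1$ and an absolute constant $c_5$,*

$$\|G(t)-G(t')\|_{q'}^2\le L_0\langle G(t)-G(t'),t-t'\rangle,\qquad L_0=c_5(\log m)^{2-4/q}.\tag{3.15}$$

Fix $t$, and put $\delta_i=(\varepsilon+|t_i|)/(2\ell)$. Let $\mathcal A_i$ be the event (3.12). Let $\mathcal A_i'\subset\mathcal A_i$ be the event that, in addition, $y_i>\max_{j<i}y_j+\delta_i$.

Consider the variable $N_i^+$ if $t_i\ge0$, and $N_i^-$ otherwise. If it is less than $\ell$, raise it by one. This increases $y_i$ by $\delta_i$ and leaves the other coordinates unchanged. The operation is injective, at most halves the probability of an outcome, and takes outcomes in $\mathcal A_i$ to outcomes in $\mathcal A_i'$. Hence

$$\mathbb P(\mathcal A_i)\le2\,\mathbb P(\mathcal A_i')+1/m.\tag{3.16}$$

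Now fix an outcome, and consider the indices for which $\mathcal A_i'$ occurs. By (3.12), their values $s_i$ lie in an interval of length $m+1$. If $j<i$ are two such indices, then

$$s_i-s_j>y_i-y_j>\delta_i\ge\frac{\varepsilon+|s_i|}{4\ell}.$$

Integrating over the last $(\varepsilon+|s_i|)/(4\ell)$ of $[s_j,s_i]$ gives

$$\int_{s_j}^{s_i}\frac{ds}{\varepsilon+|s|}\ge\frac1{5\ell}.$$

The same integral over any interval of length $m+1$ is at most $2\log(1+m+m^2)$. So at most $1+10\ell\log(1+m+m^2)$ of the events $\mathcal A_i'$ occur. By (3.16), the expected number of indices $i\ge1$ with $H_i(y)>0$ is $O(\log^2m)$, uniformly in $t$.

Let $\mathcal N$ be the number of indices $i\ge1$ with $H_i(y)\ne H_i(y')$. Then $\mathbb E\mathcal N=O(\log^2m)$. The Cauchy–Schwarz inequality, (3.10) and (3.14) give

$$\begin{aligned}\|G(t)-G(t')\|_1^2&\le18\,(\mathbb E\mathcal N)\,\langle G(t)-G(t'),t-t'\rangle,\\ \|G(t)-G(t')\|_2^2&\le18\,\langle G(t)-G(t'),t-t'\rangle.\end{aligned}$$

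Since $\|\cdot\|_{q'}\le\|\cdot\|_1^{1-2/q}\|\cdot\|_2^{2/q}$, (3.15) follows.

*Step 5. Transfer to $E$.*

Take $U,V$ for $M=m(m+1)$, and divide the coordinates into $m$ blocks of size $m+1$. We shall choose a norm-one functional $f_j$ on $\ell_q^M$ supported on the $j$th block, for each $j$. Given these, put

$$\Theta x=(f_j(Vx))_{j=1}^m,\qquad R_0=2\Lambda m^{1/q},\qquad Bx=\frac{\Theta^*G(R_0\Theta x)}{L_0R_0}.\tag{3.17}$$

The map $\Theta:E\to\ell_q^m$ has norm at most $1$. By (3.15), $B\in\mathcal M_k(1)$.

When the method has produced $x_j$, where $1\le j\le m$, choose $f_j$ to vanish at $Vx_1,\dots,Vx_j$. This is possible because the block has dimension $m+1$. The later functionals will also vanish at $Vx_j$, so $(\Theta x_j)_i=0$ for $i\ge j$. By (a), the value $Bx_j$ is determined by $f_1,\dots,f_j$. We give this value to the method and continue. The final operator (3.17) agrees with all the answers, and the output $x_m$ satisfies $(\Theta x_m)_m=0$.

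Choose a unit vector $u_j$ in the $j$th block with $f_j(u_j)=1$, and put $w=U(\sum_ju_j)$. Then $\Theta w=(1,\dots,1)$ and $\|w\|\le R_0/2$. By (b), $-2w/R_0$ is a zero of $B$ in the closed unit ball. By (c),

$$\|Bx_m\|\ge\frac{\langle Bx_m,w\rangle}{\|w\|}\ge\frac{m^{\rho-1}}{2eL_0R_0^2}=\frac{m^{-\sigma}}{8e\Lambda^2L_0}.$$

This proves (3.6). □

We next apply Theorem 3.1 to a system of set-valued operators. No continuity is required of them.

**Theorem 3.3.** *Let $E$ be $2$-uniformly smooth and $q$-uniformly convex with $q<\infty$, and choose $L_E$ with $J\in\mathcal M_\infty(L_E)$. Let $C\subset E$ be bounded, closed and convex. Let $A_1,\dots,A_N$ be maximal monotone and $k$-cyclically monotone, with $\mathcal F=C\cap\bigcap_iA_i^{-1}(0)\ne\emptyset$. Let $x_0\in E$, and let $t_n\to\infty$ be such that $\mu_n=t_nn^{-\sigma}$ lies in $(0,1]$ and tends to $0$. Let $x_n$ be the point found within $n$ evaluations by the method of Theorem 3.1, with $L=(N+1)L_E$, applied to*

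$$x\mapsto\sum_{i=1}^NJ(x-Q_{A_i}x)+\mu_n(Jx-Jx_0).\tag{3.18}$$

*Then $\{x_n\}$ converges strongly to $\Pi_{\mathcal F}(x_0)$, and*

$$\sum_{i=1}^N\|x_n-Q_{A_i}x_n\|^2=o(t_nn^{-\sigma}).\tag{3.19}$$

*Proof.* The constant $L_E$ exists by Lemma 2.4. Put $B_ix=J(x-Q_{A_i}x)$, and write $x=Q_{A_i}x+(x-Q_{A_i}x)$. A cyclic sum for $B_i$ then splits into a cyclic sum for $A_i$ and one for $J$. Hence $B_i\in\mathcal M_k(L_E)$, and the operator (3.18) belongs to $\mathcal M_k(L)$.

Let $p=\Pi_{\mathcal F}(x_0)$, and let $r_n$ be the left side of (3.19). Since $B_ip=0$, we have $r_n\le L_E\sum_i\langle B_ix_n,x_n-p\rangle$. Also,

$$2\langle Jx_n-Jx_0,x_n-p\rangle=\phi(p,x_n)+\phi(x_n,x_0)-\phi(p,x_0).$$

Testing (3.1) at $u=p$ therefore gives

$$\frac{2r_n}{L_E\mu_n}+\phi(p,x_n)\le\phi(p,x_0)-\phi(x_n,x_0)+O(1/t_n).\tag{3.20}$$

In particular, $r_n\to0$. Since $B_ix_n\in A_i(Q_{A_i}x_n)$, maximal monotonicity shows that every weak cluster point of $\{x_n\}$ lies in $\mathcal F$. Weak lower semicontinuity then gives $\liminf_n\phi(x_n,x_0)\ge\phi(p,x_0)$. So both terms on the left of (3.20) tend to $0$, and Lemma 2.2 finishes the proof. □

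The following corollaries collect the main special cases. Let $\mathcal E_n(E,k)$ be the infimum, over deterministic methods with $n$ evaluations, of the worst value of $\|Bx\|$ at the output. The worst case is taken over all $B\in\mathcal M_k(1)$ with a zero in the closed unit ball.

**Corollary 3.4.** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p\le\infty$, and let $q=\max\{p,2\}$. There are $c,c'>0$, depending only on $p$ and $k$, such that*

$$\frac{c\,n^{-(1-2/k+2/q)}}{(\log(n+1))^{2-4/q}}\le\mathcal E_n(E,k)\le c'\,n^{-(1-2/k+2/q)},\quad\forall n\ge1.\tag{3.21}$$

*The same bounds hold with $q=\infty$ for $c_0$ and $C[0,1]$.*

*Proof.* The upper bound follows from Theorem 3.1 and (3.5). If $\sigma=0$, the output $0$ suffices.

An infinite-dimensional $L_p$ space contains $1$-complemented isometric copies of all $\ell_p^M$. For $1<p<2$, Khintchine's inequalities then provide uniformly complemented copies of $\ell_2^M$. The spaces $c_0$ and $C[0,1]$ contain $\ell_\infty^M$ isometrically, and these copies are $1$-complemented by the Hahn–Banach theorem. So Theorem 3.2 applies. □

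**Corollary 3.5.** *Consider the problem of finding $x$ with $\|Bx\|\le\varepsilon$, where $B\in\mathcal M_k(1)$ has a zero in the closed unit ball and $\varepsilon$ is small. For $3\le k<\infty$, $O(\varepsilon^{-k/(k-2)})$ evaluations suffice in every Banach space. For $k=2$ and $E=c_0$, every deterministic method needs at least $\exp(c\varepsilon^{-1/2})$ evaluations in the worst case, where $c>0$ is an absolute constant.*

*Proof.* Take $q=\infty$ in Theorems 3.1 and 3.2, and use (3.5). □

**Corollary 3.6.** *In Theorem 3.3, any $A_i$ may be $\partial f_i$, with $f_i$ proper, convex and lower semicontinuous. It may also be $A_F$, where $F$ is as in Lemma 2.3 and $\sum_jF(x_j,x_{j+1})\le0$ on all finite cycles of length at most $k$. The corresponding zero sets are $\arg\min f_i$ and $\mathrm{EP}(F)$. If all $A_i$ are subdifferentials, the theorem applies with $\sigma=1+2/q$.*

*Proof.* Subdifferentials are maximal monotone and $\infty$-cyclically monotone [1]. For $A_F$, use Lemma 2.3 and sum the inequalities $\langle x_j^*,x_{j+1}-x_j\rangle\le F(x_j,x_{j+1})$ along a cycle. □

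*Remark 3.7.* Apart from monotonicity, condition (1.1) enters Theorem 3.1 only through (2.2). The theorem therefore also holds for continuously differentiable cocoercive mappings whose derivatives satisfy (2.2) for some $\theta\in(0,\pi/2]$, with $2/k$ replaced by $2\theta/\pi$.

*Remark 3.8.* We count evaluations of the operator and not arithmetic operations. For $q>2$, the exact power of the logarithm in (3.21) is not determined here, and randomized methods are not covered. Theorem 3.3 uses metric resolvents rather than those in (1.2), and it does not include the fixed point constraints of [4]. We do not claim that (3.19) is optimal among methods that evaluate resolvents.
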